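# THE EXACTNESS THRESHOLD OF THE LINEAR RELAXATION FOR EQUITABLE COLORING

Claude

*Autonomous unpublished manuscript*

**Keywords:** equitable graph coloring, coloring polytope, iterated rounding, independent transversals.

**Abstract.** Once the number $k$ of colors is fixed, a point of the linear relaxation of the equitable coloring problem is a fractional assignment of colors to vertices with prescribed column sums. We ask when such a point belongs to the equitable coloring polytope.

We prove that, in a graph of maximum degree $\Delta\ge1$, this holds whenever all entries are at most $1/(2\Delta)$. A decomposition into equitable colorings can then be computed in deterministic polynomial time. The result also holds under a weaker local condition and for arbitrary class sizes. Its proof gives a polynomial algorithm for Haxell's independent transversal theorem, with weights, at the exact bound $2\Delta$.

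The constant is sharp. For each $\Delta\ge2$ and each larger rational bound on the entries, it is NP-complete even to decide whether the support of the point contains an equitable coloring. For entries up to $1/(\Delta+1)$, a decomposition still exists if the class sizes may err by an amount depending only on $\Delta$.

## 1 Introduction

When conflicting tasks are shared among workers, one usually wants equal workloads and a low assignment cost. The model for this is an *equitable $k$-coloring*, or *$k$-eqcol*: a proper coloring whose $k$ classes differ in size by at most one. One exists whenever $k>\Delta$ (Hajnal and Szemerédi, 1970). Recent work settles the case $k=\Delta$ (Choi and Sieniawski, 2026) and allows other class sizes (Birken, 2026). These are existence theorems. To optimize costs, one must understand the convex hull of the colorings.

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices and maximum degree $\Delta\ge1$. We write $N(v)$ for the open neighborhood of $v$ and $C_j$ for the class of color $j$. All colorings are proper and are identified with their 0/1 matrices. A *fractional assignment* is a matrix $x$ such that

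$$x\ge0,\qquad \sum_{j=1}^k x_{vj}=1\quad\forall\,v\in V. \tag{1}$$

Its column sums are denoted by $s_j(x)$.

Méndez-Díaz, Nasini and Severín (2008, 2014) introduced the equitable coloring polytope and studied cutting planes for it. In their first formulation, a $k$-eqcol has class sizes $t_1\ge\dots\ge t_k$, the unique integers with sum $n$ and $t_1-t_k\le1$. For fixed $k\le n$, the equity constraints become

$$s_j(x)=t_j,\qquad j=1,\dots,k. \tag{2}$$

Let $\mathcal T_k$ be the transportation polytope defined by (1) and (2). Let $\mathcal{ECP}_k(G)$ be the convex hull of the colorings in $\mathcal T_k$, which is the face of their polytope where exactly $k$ colors are used. Their linear relaxation, with or without clique cuts, lies between these two sets.

Cutting planes approximate $\mathcal{ECP}_k(G)$ from outside. Our main result gives a region where no cut is needed.

**Theorem 1.** *Let $x$ be a fractional assignment such that*

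$$\sum_{z\in N(u)\cup N(v)}x_{zj}\le1\qquad\text{whenever } uv\in E \text{ and } x_{uj},x_{vj}>0. \tag{3}$$

*Then $x$ is a convex combination of colorings of $G$, each satisfying $\lfloor s_j(x)\rfloor\le|C_j|\le\lceil s_j(x)\rceil$ for all $j$. For rational $x$, such a combination can be computed in deterministic polynomial time. In particular, every point of $\mathcal T_k$ satisfying (3) belongs to $\mathcal{ECP}_k(G)$.*

Put $\sigma=\sigma(G)=\max_{uv\in E}|N(u)\cup N(v)|$, so that (3) holds when all entries are at most $1/\sigma$. Let $\kappa$ be the largest order of a complete bipartite subgraph of $G$, not necessarily induced, with both sides nonempty. Then

$$\Delta+1\le\kappa\le\sigma\le2\Delta .$$

The *exactness threshold* $\beta_k(G)$ is the supremum of the $\beta\le1$ such that every point of $\mathcal T_k$ with entries at most $\beta$ belongs to $\mathcal{ECP}_k(G)$.

**Theorem 2.** *If $6\kappa<k<n$, then $1/\sigma\le\beta_k(G)\le1/\kappa$.*

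In this range of $k$, the threshold of every graph is thus known within a factor of two, and it equals $1/(2\Delta)$ if $G$ contains $K_{\Delta,\Delta}$. The value $1/(2\Delta)$ is also a computational threshold.

**Theorem 3.** *Fix $\Delta\ge2$ and a rational $\beta>1/(2\Delta)$. Given a graph of maximum degree $\Delta$, an integer $k$ and a rational $x\in\mathcal T_k$ with entries at most $\beta$, it is NP-complete to decide whether some coloring in $\mathcal T_k$ has its support contained in that of $x$.*

For $\beta\le1/(2\Delta)$, Theorem 1 shows that the answer is always yes. Above $1/(\Delta+1)$, even the clique inequalities of $K_{\Delta+1}$ can fail. Between these values, the loss of exactness is bounded.

**Theorem 4.** *Every fractional assignment $x$ with entries at most $1/(\Delta+1)$ is a convex combination of colorings satisfying $\big||C_j|-s_j(x)\big|\le(\Delta+2)^4$ for all $j$.*

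The closest earlier results concern independent transversals. Haxell (2001) proved that if a graph is partitioned into parts of size at least $2\Delta$, some stable set meets every part. Szabó and Tardos (2006) showed that this is sharp. Aharoni, Berger and Ziv (2007) proved a weighted version, which King (2010) extended. The algorithm of Graf and Haxell (2020) needs parts of size $2\Delta+1$ and is polynomial for fixed $\Delta$. That of Graf, Harris and Haxell (2022) needs size $(2+\varepsilon)\Delta$ and is polynomial for fixed $\varepsilon$. Corollary 9 removes both restrictions; we know of no earlier algorithm that does so.

For colorings, Cambie, Cames van Batenburg, Davies and Kang (2024) showed that lists of size $\Delta+1$ admit a random coloring that is uniform on each list. Their result does not control class sizes. The proportional choosability of Kaul, Mudrock, Pelsmajer and Reiniger (2019) controls class sizes but asks for only one coloring; see Mudrock (2026) and Grace and Mudrock (2026) for recent bounds. We do not claim the bare existence of one coloring in the support of $x$ as new. The contribution of Theorem 1 is to preserve all entries of $x$ on average and all class sizes in every coloring, in polynomial time.

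Our method is a form of iterated relaxation (Lau, Ravi and Singh, 2011). The negative results use complete bipartite graphs and private colors, as do the constructions of Szabó and Tardos and of Kaul et al. Theorem 4 combines the inductive idea of Cambie et al. with the rounding of Beck and Fiala (1981).

Section 2 proves Theorem 1, Section 3 applies it to the polytope, and Section 4 treats points above the threshold.

## 2 Rounding under equity constraints

We prove a more general statement. For a vector $y$ and a set $A$ of indices, write $y(A)=\sum_{a\in A}y_a$.

**Proposition 5.** *Let $H$ be a graph on a finite set $\Omega$, and let $x\in(0,1]^\Omega$ satisfy*

$$x\big(N(a)\cup N(b)\big)\le1\qquad\forall\,ab\in E(H). \tag{4}$$

*Let $\mathcal R$ and $\mathcal K$ be partitions of $\Omega$ such that $x(A)$ is an integer for every $A\in\mathcal R\cup\mathcal K$, and every edge of $H$ lies inside a member of $\mathcal K$. Then $x$ is a convex combination of characteristic vectors of stable sets $I$ with $|I\cap A|=x(A)$ for all $A\in\mathcal R\cup\mathcal K$. For rational $x$, the combination can be computed in deterministic polynomial time.*

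The idea is to attach one linear equation to each element and to let these equations fail only on a stable set. Keeping $x$ fixed, define for $b\in\Omega$ the linear form

$$\ell_b(y)=\big(1-x(N(b))\big)\,y_b+x_b\,y(N(b)).$$

Then $\ell_b(x)=x_b$. Moreover,

$$1-x(N(b))\ge x_b>0. \tag{5}$$

This is clear if $b$ is isolated and follows from (4) otherwise.

An element $b$ is *exceptional* for $y$ if $y_b>0$ and $\ell_b(y)\ne x_b$. A vector $y\in[0,1]^\Omega$ is *admissible* if

- $y(A)=x(A)$ for every $A\in\mathcal R\cup\mathcal K$, and
- its exceptional elements form a stable set.

In particular, $x$ is admissible. We put $F(y)=\{a:0<y_a<1\}$.

**Lemma 6.** *If $y$ is admissible and $y_a=1$, then $y_b=0$ for every neighbor $b$ of $a$.*

*Proof.* Suppose $y_b>0$. By (5),

$$\ell_b(y)\ge x_by_b+x_b>x_b\qquad\text{and}\qquad\ell_a(y)\ge x_a+x_ay_b>x_a .$$

So the adjacent elements $a$ and $b$ are both exceptional, a contradiction. ∎

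Hence an integral admissible vector represents a stable set of the required kind. The next lemma is the key step: it gives a direction of movement at every other admissible vector.

**Lemma 7.** *Let $y$ be admissible with $F=F(y)\ne\varnothing$. Let $S$ be a maximal stable subset of $F$ such that $\ell_b(y)=x_b$ for all $b\in F\setminus S$. Then there is a nonzero vector $d$, supported on $F$, such that*

$$d(A)=0\quad\forall\,A\in\mathcal R\cup\mathcal K,\qquad\qquad\ell_b(d)=0\quad\forall\,b\in F\setminus S .$$

*Proof.* Fix $K\in\mathcal K$ meeting $F$. Put $F_K=F\cap K$, $S_K=S\cap K$ and $m_K=y(F_K)$. The number $m_K$ is an integer. By Lemma 6, if $b\in F_K$, every neighbor of $b$ in the support of $y$ lies in $F_K$. So we may restrict these forms $\ell_b$, and $y$, to the coordinates in $F_K$ without changing the values $\ell_b(y)$. Let

$$D_K=\{d\in\mathbb R^{F_K}:\ d(F_K)=0,\ \ \ell_b(d)=0\ \ \forall\,b\in F_K\setminus S\}.$$

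We claim that $\dim D_K\ge m_K$.

Take $a\in S_K$ and let $W=N(a)\cap F$, a subset of $F_K\setminus S$. If $W\neq\varnothing$, define

$$g_a=\frac1{x(W)}\sum_{b\in W}\ell_b .$$

Then $g_a(y)=1$, all coefficients of $g_a$ are nonnegative, and the coefficient of $a$ is $1$. The coefficient of $b\in W$ is

$$\frac{1-x(N(b))+x(N(b)\cap W)}{x(W)}=\frac{1-x(N(b)\setminus W)}{x(W)}\ge1,$$

because $x(W\cup N(b))\le x(N(a)\cup N(b))\le1$. If $W=\varnothing$, let $g_a$ be the coordinate function of $a$, so that $g_a(y)<1$.

By maximality of $S$, each element of $F_K$ is in $S_K$ or has a neighbor there. Therefore every coefficient of $g=\sum_{a\in S_K}g_a$ is at least $1$, and

$$m_K\le g(y)\le|S_K|. \tag{6}$$

The equations $\ell_b(d)=0$, for $b\in F_K\setminus S$, define a space of dimension at least $|S_K|$. If $|S_K|\ge m_K+1$, adding the equation $d(F_K)=0$ leaves dimension at least $m_K$.

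Otherwise equality holds throughout (6). The first equality forces every coefficient of $g$ to be $1$, since $y$ is positive on $F_K$. The second forces every set $W$ above to be nonempty. Thus $d\mapsto d(F_K)$ equals $g$ and is a linear combination of the forms $\ell_b$, $b\in F_K\setminus S$. The equation $d(F_K)=0$ is then redundant, and $\dim D_K\ge|S_K|=m_K$. This proves the claim.

The direct sum $D$ of the spaces $D_K$ therefore has dimension at least $y(F)$. Let $R_1,\dots,R_r$ be the members of $\mathcal R$ that meet $F$. Each $y(R_i\cap F)$ is a positive integer, so $r\le y(F)$. Every $d\in D$ has $d(F)=0$, so the map

$$d\mapsto\big(d(R_1),\dots,d(R_r)\big)$$

has rank at most $r-1<\dim D$. Any nonzero vector in its kernel is as required. ∎

**Lemma 8.** *Every nonintegral admissible $y$ is a convex combination of admissible vectors $z$ with $F(z)\subsetneq F(y)$.*

*Proof.* Let $F=F(y)$, and extend the set of exceptional elements in $F$ to a maximal stable subset $S$ of $F$. Let $P$ be the polytope of all $z\in[0,1]^\Omega$ such that

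$$z_a=y_a\ \ (a\notin F),\qquad z(A)=x(A)\ \ (A\in\mathcal R\cup\mathcal K),\qquad\ell_b(z)=x_b\ \ (b\in F\setminus S). \tag{7}$$

Then $y\in P$. The exceptional elements of any $z\in P$ lie in $S\cup\{a:y_a=1\}$, which is stable by Lemma 6. So every $z\in P$ is admissible, and $F(z)\subseteq F$.

If $F(z)=F$, Lemma 7 applied to $z$ and $S$ gives $d\ne0$ with $z\pm\varepsilon d\in P$ for small $\varepsilon>0$. Hence every vertex $z$ of $P$ has $F(z)\subsetneq F$. ∎

*Proof of Proposition 5.* Start from $x$. In each phase, apply Lemma 8 to every nonintegral vector in the current convex combination. After at most $|\Omega|$ phases all vectors are integral, and Lemma 6 gives the result.

For the algorithm, we use the standard fact that a rational point of an explicitly given rational polytope can be expressed as a convex combination of vertices in polynomial time (Schrijver, 1986). The coefficients and right-hand sides of (7) are $0$, $1$, or computed directly from the original $x$. So the encoding lengths of all vertices that occur are bounded by one polynomial in the input size, independently of the phase.

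After each phase, find a basic solution of the linear system expressing $x$ as a convex combination of the current vectors. It uses at most $|\Omega|+1$ of them, with coefficients of polynomial size. Discard the others. Every phase then takes polynomial time. ∎

*Proof of Theorem 1.* Let $\Omega$ contain the pairs $(v,j)$ with $x_{vj}>0$. Join $(u,j)$ to $(v,j)$ when $uv\in E$. For each color $j$ with $s_j(x)\notin\mathbb Z$, add an isolated element $(*,j)$ of value $\lceil s_j(x)\rceil-s_j(x)$.

Let $\mathcal R$ group the elements by first coordinate and $\mathcal K$ by second coordinate. All parts have integer sums; for the added elements, the sum is $\sum_j\lceil s_j(x)\rceil-n$. Condition (4) is exactly (3).

Each stable set given by Proposition 5 chooses one color for each vertex, so it defines a coloring of $G$. It contains $\lceil s_j(x)\rceil$ elements with second coordinate $j$. At most one of these is added, and none is if $s_j(x)$ is an integer. The class sizes are therefore as claimed. ∎

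We record two consequences. The first makes the theorems of Haxell and of Aharoni, Berger and Ziv constructive with no loss in the bound.

**Corollary 9.** *Suppose $V$ is partitioned into sets $V_1,\dots,V_r$ of size at least $\sigma(G)$; size $2\Delta$ suffices. Given $w\in\mathbb Q^V$, one can find a stable set with one vertex in each part and weight at least $\sum_iw(V_i)/|V_i|$. The algorithm is deterministic and polynomial, even when $\Delta$ is unbounded.*

*Proof.* Apply Proposition 5 with $H=G$, $\mathcal R=\{V_1,\dots,V_r\}$, $\mathcal K=\{V\}$, and $x_v=1/|V_i|$ for $v\in V_i$. Take a heaviest set in the combination. ∎

**Corollary 10.** *Suppose each vertex $v$ has a list $L(v)$ of at least $\sigma(G)$ colors. There is a random coloring in which the color of each $v$ is uniform on $L(v)$, and each $|C_j|$ always equals the floor or ceiling of $\sum_{v:\,j\in L(v)}1/|L(v)|$.*

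*Proof.* Apply Theorem 1 to the matrix whose row $v$ is uniform on $L(v)$. ∎

## 3 The equitable coloring polytope

By Theorem 1, no inequality valid for $\mathcal{ECP}_k(G)$ cuts off a point of $\mathcal T_k$ satisfying (3). We also obtain the following.

**Corollary 11.**

1. *Given rational costs $c_{vj}$ and a rational $x\in\mathcal T_k$ satisfying (3), one can find in polynomial time a $k$-eqcol of cost at most $\sum_{v,j}c_{vj}x_{vj}$.*
2. *Suppose $\lambda=1/\sigma-t_1/n$ is positive, and put $\bar x_{vj}=t_j/n$. Then*
$$(1-\lambda)\bar x+\lambda\mathcal T_k\subseteq\mathcal{ECP}_k(G)\subseteq\mathcal T_k .$$
*In particular, $\dim\mathcal{ECP}_k(G)=(n-1)(k-1)$.*

*Proof.* For the first part, take a cheapest coloring in the decomposition. For the second, every point on the left lies in $\mathcal T_k$ and has entries at most $t_1/n+\lambda=1/\sigma$. The transportation polytope $\mathcal T_k$ has dimension $(n-1)(k-1)$. ∎

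Next we show that every complete bipartite subgraph limits the exact region.

*Proof of Theorem 2.* The lower bound follows from Theorem 1. For the upper bound, let $A_1,A_2$ be the sides of a complete bipartite subgraph of order $\kappa$, and let $1/\kappa<\beta\le1/(\kappa-1)$. We construct a point of $\mathcal T_k\setminus\mathcal{ECP}_k(G)$ with entries at most $\beta$.

Since $k<n$, we have $t_1\ge2$. Put $r_1=r_2=1$ and $r_3=t_1-2$. Split the colors $2,\dots,k$ into sets $J_1,J_2,J_3$, each of size at least $2\kappa$. Partition $V$ into $U_1,U_2,U_3$ so that

$$|U_i|=t(J_i)+r_i,\qquad A_1\subseteq U_1,\qquad A_2\subseteq U_2 .$$

Choose $\xi\in[0,\beta]^V$ with $\xi_v=\beta$ on $A_1\cup A_2$ and $\xi(U_i)=r_i$ for each $i$. This is possible because $\beta|A_i|\le1\le\beta|U_i|$ for $i=1,2$, and $\beta|U_3|\ge2(t_1-1)\ge r_3$. For $v\in U_i$, set

$$x_{v1}=\xi_v,\qquad x_{vj}=(1-\xi_v)\frac{t_j}{t(J_i)}\quad(j\in J_i),$$

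and let the other entries be zero. Since $\sum_{v\in U_i}(1-\xi_v)=t(J_i)$, we have $x\in\mathcal T_k$. Also $t_j\le2t_k$ and $t(J_i)\ge2\kappa t_k$, so all entries are at most $\beta$.

Consider any coloring in $\mathcal T_k$ whose support is contained in that of $x$. The colors in $J_i$ cover exactly $t(J_i)$ vertices, all in $U_i$. So $C_1$ has exactly one vertex in each of $U_1$ and $U_2$. As $C_1$ cannot meet both $A_1$ and $A_2$, it has at most one vertex in $A_1\cup A_2$. But

$$\sum_{v\in A_1\cup A_2}x_{v1}=\beta\kappa>1 .$$

Thus $x\notin\mathcal{ECP}_k(G)$. ∎

## 4 Above the threshold

*Proof of Theorem 3.* The problem is clearly in NP. For hardness we may decrease $\beta$, so assume $\beta<1/\Delta$. Put $\varepsilon=\Delta\beta-1/2\in(0,1/2)$.

We use an intermediate problem. A *scheme* is a set of tokens, partitioned into groups, where each token has a color and a positive rational weight. The weights in each group sum to $1$, and those of each color sum to $2$. The tokens carry a graph of maximum degree $\Delta$. Each edge joins tokens of the same color, in different groups, both of weight at most $\beta$. A *solution* is a stable set with one token from each group and two tokens of each color.

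*From schemes to colorings.* Replace isolated tokens by several lighter copies, so that all weights are at most $\beta$. This does not affect solvability. Take the least integer $m\ge1/\beta$ such that no group has more than $2m+1$ tokens. Form $G$ by padding each group to $2m+1$ vertices with isolated vertices of weight zero.

Give each group $m$ new private colors. A vertex of weight $\xi$ receives the entry $\xi$ in its own color, if it has one, and $(1-\xi)/m$ in each private color of its group. All other entries are zero. Every entry is at most $\beta$, every row sums to $1$, and every column sums to $2$. Hence $n=2k$ and we have a point $x\in\mathcal T_k$.

In a $k$-eqcol within the support of $x$, private colors cover exactly $2m$ vertices of each group. The remaining vertices form a solution. Conversely, every solution extends to such a $k$-eqcol, because the groups are stable.

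*From formulas to schemes.* Satisfiability is NP-complete when each clause has at most three literals and each literal occurs at most twice (Tovey, 1984). We may assume that no clause mentions a variable twice.

Create a color for each variable and a group for each clause. For each literal of a clause, put in its group a token of weight $1/(2\Delta)$, with the color of the variable. Join tokens of complementary literals. These tokens have degree at most $2$.

For each clause, with $h$ literals say, add $q=\lceil1/\varepsilon\rceil$ gadgets. Each gadget has two new colors $c,c'$ and three new groups $Q_1,Q_2,Q_3$, with the following tokens.

- Each of $Q_1,Q_2$ has $\Delta$ tokens of color $c$ and weight $\beta$. These two sets are the sides of a $K_{\Delta,\Delta}$.
- Each of $Q_1,Q_2$ also has one token of color $c'$ and weight $1/2-\varepsilon$.
- The group $Q_3$ has a single token, of color $c'$ and weight $1$.
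- The clause group receives a token of color $c'$ and weight $\big(1-h/(2\Delta)\big)/q<\varepsilon$.

Every group now has weight $1$. Every color $j$ has weight $2-\delta_j$ for some $\delta_j>0$. The number $f=\sum_j\delta_j$ equals twice the number of colors minus the number of groups, so it is a positive integer. Add $f$ filler groups, each with one isolated token of weight $\delta_j/f$ for every color $j$. This gives a scheme of polynomial size.

In a solution, each color $c'$ is used by $Q_3$ and by at least one of $Q_1,Q_2$. It is therefore unavailable to the clause group. So every clause chooses a literal, no two chosen literals are complementary, and the formula is satisfiable.

Conversely, given a satisfying assignment, choose a true literal in each clause. In each gadget, let $Q_1$ use $c$, and let $Q_2,Q_3$ use $c'$. No color has been used more than twice, and the $f$ filler groups supply the missing tokens. ∎

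For Theorem 4 we need a standard form of the Beck–Fiala argument.

**Lemma 12.** *Let a finite set $\Omega$ be partitioned into parts, and let $p\in[0,1]^\Omega$ have sum $1$ on each part. Let $g_e\in\mathbb R^k$, for $e\in\Omega$, satisfy $\|g_e\|_1\le M$. Then $p$ is a convex combination of 0/1 vectors $q$ with sum $1$ on each part and $\big\|\sum_e(q_e-p_e)g_e\big\|_\infty\le2M$.*

*Proof.* Start with $q=p$, and suppose its set $F$ of fractional coordinates is nonempty. Call $j$ *heavy* if $\sum_{e\in F}|g_{ej}|>2M$. Fewer than $|F|/2$ indices are heavy, and at most $|F|/2$ parts meet $F$. So some nonzero direction supported on $F$ preserves all part sums, and preserves $\sum_eq_eg_{ej}$ for every heavy $j$.

Moving both ways to the boundary expresses $q$ as a convex combination of two vectors with fewer fractional coordinates. Repeat with each. The sum $\sum_eq_eg_{ej}$ is unchanged while $j$ is heavy, and afterwards changes by at most $2M$ in total. ∎

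*Proof of Theorem 4.* By integrality of bipartite flows, $(\Delta+1)x$ is a convex combination of 0/1 matrices with row sums $\Delta+1$ and rounded column sums. So, at the cost of an error less than $1$, we may assume that row $v$ of $x$ is uniform on a list $L(v)$ of size $\Delta+1$.

We color $G$ randomly in rounds. At all times, the list of an uncolored vertex contains no color of a colored neighbor, and its size exceeds the number of uncolored neighbors. The current matrix has a unit row for each colored vertex and the uniform row on $L(u)$ for each uncolored $u$.

In a round, let $r$ be the largest list size of an uncolored vertex. Choose a maximal set $Z$ of uncolored vertices with lists of size $r$ whose closed neighborhoods in the uncolored graph are pairwise disjoint.

For each $v\in Z$, consider the following experiment. Give $v$ a uniformly random color $i\in L(v)$, and delete one color from the list of each uncolored neighbor $u$. Delete $i$ whenever $i\in L(u)$. Otherwise choose the deleted color so that, overall, it is uniform on $L(u)$. This is possible because each color of $L(u)$ is forced with probability at most $1/r\le1/|L(u)|$.

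The experiment preserves the conditions on lists and the expected value of each row. In $\ell_1$-norm, it changes row $v$ by at most $2$, and each of at most $r-1$ neighboring rows by $2/|L(u)|\le1$. So the vector of column sums changes by a vector of mean zero and $\ell_1$-norm at most $r+1$.

Different experiments affect disjoint sets of rows. Apply Lemma 12, taking the outcomes of each experiment as one part. This couples the experiments, keeping their individual distributions, so that each column sum changes by at most $2(r+1)$ in the round.

Once the largest list size is $r$, each uncolored vertex has at most $(r-1)^2$ others within distance two in the uncolored graph. If it stays uncolored with a list of size $r$, one of these is colored in every round, by maximality of $Z$. Hence there are at most $(r-1)^2+1\le r^2$ rounds with this value of $r$.

The final coloring has expectation $x$, and the total error in each class size is at most

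$$1+\sum_{r=1}^{\Delta+1}2r^2(r+1)\le1+\sum_{r=1}^{\Delta+1}\big((r+1)^4-r^4\big)=(\Delta+2)^4 .\qquad∎$$

## 5 Conclusions

For graphs of maximum degree $\Delta\ge2$, the relaxation has three regimes. With entries at most $1/(2\Delta)$, it is exact and can be rounded efficiently. With entries at most $1/(\Delta+1)$, its points are still convex combinations of colorings, so no inequality valid for all $k$-colorings cuts them off. They may nevertheless lie outside the equitable polytope. With larger entries, even clique inequalities can fail.

Condition (3) holds at every coloring, for any $k$. However, a fractional assignment with all entries at most $1/\sigma$ needs $k\ge\sigma$, and we do not recover the Hajnal–Szemerédi theorem for smaller $k$. Two questions remain open here: the value of $\beta_k(G)$ when $\kappa<\sigma$, for example for forests, and whether the error in Theorem 4 can be replaced by an absolute constant.

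## References

Aharoni, R., Berger, E. and Ziv, R.: 2007, Independent systems of representatives in weighted graphs, *Combinatorica* **27**, 253–267.

Beck, J. and Fiala, T.: 1981, "Integer-making" theorems, *Discrete Appl. Math.* **3**, 1–8.

Birken, M.: 2026, A Hajnal–Szemerédi theorem for skewed colorings, arXiv:2609.18629.

Cambie, S., Cames van Batenburg, W., Davies, E. and Kang, R. J.: 2024, List packing number of bounded degree graphs, *Combin. Probab. Comput.* **33**, 807–828.

Choi, I. and Sieniawski, K.: 2026, A proof of the Chen–Lih–Wu conjecture on equitable coloring, arXiv:2612.18726.

Grace, K. and Mudrock, J. A.: 2026, An upper bound on the proportional choice number of a graph, arXiv:2611.24740.

Graf, A., Harris, D. G. and Haxell, P.: 2022, Algorithms for weighted independent transversals and strong colouring, *ACM Trans. Algorithms* **18**, Article 1.

Graf, A. and Haxell, P.: 2020, Finding independent transversals efficiently, *Combin. Probab. Comput.* **29**, 780–806.

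Hajnal, A. and Szemerédi, E.: 1970, Proof of a conjecture of P. Erdős, *Combinatorial Theory and its Applications* **2**, North-Holland, 601–623.

Haxell, P.: 2001, A note on vertex list colouring, *Combin. Probab. Comput.* **10**, 345–347.

Kaul, H., Mudrock, J. A., Pelsmajer, M. J. and Reiniger, B.: 2019, Proportional choosability: a new list analogue of equitable coloring, *Discrete Math.* **342**, 2371–2383.

King, A. D.: 2010, A stronger result on fractional strong colourings, arXiv:1010.0032.

Lau, L. C., Ravi, R. and Singh, M.: 2011, *Iterative Methods in Combinatorial Optimization*, Cambridge University Press.

Méndez-Díaz, I., Nasini, G. and Severín, D.: 2008, A polyhedral approach for the graph equitable coloring problem, *VI ALIO/EURO Workshop on Applied Combinatorial Optimization*.

Méndez-Díaz, I., Nasini, G. and Severín, D.: 2014, A polyhedral approach for the equitable coloring problem, *Discrete Appl. Math.* **164**, 413–426.

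Mudrock, J. A.: 2026, Improved bounds on proportional choice numbers, arXiv:2610.33914.

Schrijver, A.: 1986, *Theory of Linear and Integer Programming*, Wiley, Chapters 10 and 14.

Szabó, T. and Tardos, G.: 2006, Extremal problems for transversals in graphs with bounded degree, *Combinatorica* **26**, 333–351.

Tovey, C. A.: 1984, A simplified NP-complete satisfiability problem, *Discrete Appl. Math.* **8**, 85–89.
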